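\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\textbf{A Brent Theorem for Peak Power on the Mesh}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3in}

\centerline{\textbf{Abstract}}
\medskip

\noindent
We ask whether a mesh algorithm that uses little total energy can always be run with little peak power.
Consider any deterministic algorithm for an $n\times n$ mesh in which sleeping processors are woken only by messages, taking time $T=n^{O(1)}$ and total energy $E\ge n^2$.
We show that it can be simulated with at most $s$ processors active at once, and a constant number of words per processor, in $O(E/s+(T+n)\log^5 n)$ time.
A single point of activity walking about the mesh can simulate it in $O(E)$ time.
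Some logarithmic overhead is necessary: for $s=\lfloor n^{3/2}\rfloor$, no deterministic black-box simulation achieves $O(E/s)+o((T+n)\sqrt{\log n})$ time.
\bigskip

\section{Introduction}

Parallel algorithms are usually designed with as many processors as is convenient, and then fitted to the machine at hand.
The justification is Brent's theorem~\cite{Brent}: a computation with $E$ operations and depth $T$ can be performed by $s$ processors in $O(E/s+T)$ time.
On a chip covered by a mesh of small processors, however, the scarce resource is often the power needed to turn them on.
Stout~\cite{Stout} studied meshes in which at most $s$ processors are active at once, picturing the activity as $s$ \textit{squirrels} running over the grid, and obtained optimal or nearly optimal algorithms for many image problems.
Poon and Stout~\cite{PoonStout} studied sorting under such a limit when the mesh has optical links.
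These algorithms were designed individually for the power limit.
The general tool in~\cite{Stout} is stepwise simulation, which takes $\Theta(Tn^2/s)$ time no matter how little energy the original algorithm uses.
Other work, such as that on the spatial computer~\cite{Spatial}, minimizes total energy and leaves the peak unrestricted.

This paper asks whether there is a Brent theorem for peak power.
The difficulty is that the active processors may be scattered, and may multiply or vanish without warning.
Finding them and traveling between them takes energy, and it takes time to learn that power has become free elsewhere.
Greedy scheduling and work stealing~\cite{BL} assume that a distant task can be reached at unit cost.
Bilardi and Preparata~\cite{BP} examined Brent's principle when messages have bounded speed, but for simulating a fully active mesh with fewer processors.
Prins~\cite{Prins} gave a load balancing technique for sparse grid computations, with the aim of keeping a fixed set of processors busy.
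We know of no earlier general simulation under a power limit whose time is governed by the energy of the simulated algorithm.

Section~\ref{sec:fund} describes the model, in which the simulated algorithm is deterministic, runs for polynomial time, starts with every processor active, and afterwards wakes processors only by messages.
Section~\ref{sec:one} shows that one squirrel can simulate any such algorithm in $O(E)$ time, so that parallelism saves at most a constant factor of energy.
Section~\ref{sec:many} gives the main result, a simulation with peak power $s$ taking $O(E/s+(T+n)\log^5n)$ time.
Section~\ref{sec:image} applies these results to images, showing in particular that one squirrel can find a shortest path in a maze in $\Theta(n^2)$ time, a case left open in~\cite{Stout}.
Section~\ref{sec:lower} shows that for deterministic black-box simulations the factor $\log^5 n$ cannot be replaced by $o(\sqrt{\log n})$.
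Some open questions appear in Section~\ref{sec:final}.

\section{Fundamentals}\label{sec:fund}

The mesh has $n\times n$ processors, where $n=2^L$, and each is connected to its 8 neighbors.
A processor knows its coordinates, stores $O(1)$ words of $O(\log n)$ bits, and performs arithmetic, Boolean and shift operations in constant time.
The \textit{peak power} is the largest number of processors active in one step.
The \textit{energy} is the sum, over all steps, of the number of active processors.

Let $A$ be the deterministic algorithm to be simulated.
Every processor is active at step 0.
An active processor reads its messages, changes its state, and sends messages to any of its neighbors and possibly to itself.
A processor is active at step $t+1$ exactly when it was sent a message at step $t$.
(The ability to sense whether a neighbor is active, allowed in~\cite{Stout}, can be imitated by messages at constant cost.)
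The time and energy of $A$ on the given input are $T$ and $E$, so $E\ge\max(n^2,T)$.
We assume that $T$ is bounded by a fixed polynomial in $n$, so that step numbers fit in a word.

A simulation runs on the same mesh, starts with one active processor and blank working memory, and must leave each processor with its final state under $A$.
It is not told $T$ or $E$.
A squirrel is a moving point of activity that carries $O(1)$ words.
In Section~\ref{sec:many} a squirrel may wake others at its location, or go to sleep, as the mesh model permits.
At most $s$ will be awake at once, and only $O(1)$ at any processor.

\subsection{Events and Cubes}

We skew and recursively divide space-time, as is common for stencil computations~\cite{BP,FS}.
Processor $(x,y)$ at step $t$ is represented by the point
\[
(a,b,c)=(x+2t,\;y+2t,\;t).
\]
The \textit{location} of any real point $(a,b,c)$ is $(a-2c,b-2c)$.
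Points with nonnegative integer coordinates are \textit{sites}, and sites at which $A$ is active are \textit{events}.
A message increases each coordinate by 1, 2 or 3.
Distances are in the $\ell_\infty$ norm unless stated otherwise.

Say that $v$ is \textit{below} $w$, and $w$ is \textit{above} $v$, if no coordinate of $v$ exceeds that of $w$.
Our simulations execute an event only after all other events below it, which guarantees the right result.
An unexecuted event is \textit{pending} if it belongs to step 0 or has been sent a message.

Points $v,w$ are \textit{$d$-spacelike} if neither $w-v$ nor $v-w$ has all of its coordinates greater than $d$.
Events that are pending at the same time are 2-spacelike, since otherwise one would be below an executed sender of the other.
If $v,w$ are $d$-spacelike and their locations are $\Delta$ apart, then
\begin{equation}\label{eq:space}
|c_v-c_w|\le \Delta/2+d
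\qquad\mbox{and}\qquad
|v-w|\le 2\Delta+2d .
\end{equation}
To see this, let $\tau=c_w-c_v\ge0$.
The coordinates of $w-v$ are at least $2\tau-\Delta$, $2\tau-\Delta$ and $\tau$, one of them is at most $d$, and $|v-w|\le\Delta+2\tau$.
In particular, a processor has at most 3 pending events, so it has room for their messages.

A \textit{cube} of level $i$, $0\le i\le L$, is an aligned dyadic cube $C$ of sites, with side $|C|=2^i$.
If $i>0$ it has 8 children.
The \textit{z-order} of the sites is obtained by interleaving the bits of $a,b,c$.
It extends the relation ``below'', and every cube is an interval in it.

A cube $C$ is \textit{forked} if there are events $v,w$ within distance $4|C|$ of $C$ that satisfy $|v-w|\ge 2^{-11}|C|$ and are $(|v-w|/16)$-spacelike.
Let $\omega(C)=|C|$ if $C$ is forked, and $\omega(C)=1$ otherwise.
Walking across every nonempty cube could cost $\Theta(E\log n)$, but we can afford to walk across the forked ones.
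The reason is the same as for the linear size of well-separated pair decompositions~\cite{CK}.

\begin{lemma}\label{lem:fork}
The sum of $\omega(C)$ over all cubes containing an event is $O(E)$.
\end{lemma}
\textit{Proof:\,}
Every event has a chain of senders leading back to step 0, which we call its ancestors.
Among the nonempty cubes of side $r$, only $O(n^2/r^2)$ lie within $O(r)$ steps of step 0.
These contribute $O(n^2)$ over all levels, and we ignore them.
Any other nonempty cube of side $r$ has $r$ events within distance $3r$, so there are $O(E/r)$ such cubes.
This accounts for the cubes that are not forked.

Suppose $C$ has side $r$ and is forked by $v,w$, where $c_v\le c_w$.
Let $D=|v-w|=\Theta(r)$.
By~(\ref{eq:space}), the locations of $v$ and $w$ are $\Delta\ge 7D/16$ apart and $c_w-c_v\le 2\Delta/3$.
Thus the ancestor of $w$ at step $c_v$ is at least $\Delta/3\ge D/7$ from $v$.
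For $D/28$ further steps backwards the two chains of ancestors stay at least $D/14$ apart.
Hence there are $\Omega(r)$ steps that \textit{witness} $C$, meaning that the step has two events within $O(r)$ of $C$ that are at least $\epsilon r$ apart, for a fixed $\epsilon>0$.

It suffices to show that a step with $k$ events witnesses $O(k)$ cubes.
List its events so that each is as far as possible from the set of earlier ones, and call that distance its radius, the first radius being infinite.
Every event is within $\epsilon r/3$ of an event with radius greater than $\epsilon r/3$.
So the two witnesses for $C$ are near distinct events of this kind, and the later of these has radius $\Theta(r)$.
Charge $C$ to it.
An event is charged only by cubes whose side is comparable to its radius and which lie within a constant number of radii, so it is charged $O(1)$ times.
$\Box$

\subsection{Lanes, Homes and Masks}

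Some locations will lie outside the mesh by $O(n)$.
We therefore work on a virtual mesh of side $O(n)$ folded onto the real one, which affects only constants.
The \textit{lanes} of level $i$ are the rows and columns whose index is an odd multiple of $2^i$.
A crossing of two such lanes is a \textit{post} of level $i$.
A processor lies on at most two lanes and is a post of at most one level.
Squirrels travel between nearby posts of equal or consecutive levels along the lanes of those levels.
To go between events at distance $r$, a squirrel climbs through posts of levels $0,1,\ldots,\lfloor\log_2 r\rfloor$ near the first and descends near the second, taking $O(r)$ time.

A cube of level $i\ge1$ has a \textit{mask} with one bit for each child.
A bit is set only if the child contains an event that is pending or executed.
The mask is stored at the cube's \textit{home}, the level $i$ post nearest the location of its least corner.
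Storing a mask means or-ing it with the one already there.
The bits due to step 0 are determined by the coordinates and are supplied by the reader.

Cubes of side $r$ whose least corners have the same location are translates by multiples of $(2r,2r,r)$.
A home keeps only the 4 latest translates with nonzero masks, and thus needs $O(1)$ words.
Nothing useful is lost.
If $C$ is discarded then a translate by at least $4(2r,2r,r)$ has received a message, the sender is above all of $C$, and so every event of $C$ has been executed.

A pending event is \textit{posted through level $h$} if the bits leading to it are set at the homes of its cubes of levels $1,\ldots,h$.
A cube is \textit{lit} if its stored mask is nonzero or, at level 0, if it is a pending event.
To \textit{refresh} a cube $C$ is to set the stored bits of its lit children, which takes $O(|C|)$ time.
If an event is posted through level $i-1$, refreshing its level $i$ cube posts it through level $i$.

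\section{A Single Squirrel}\label{sec:one}

A squirrel can use the masks to execute events in z-order.
It avoids most trips to the homes by carrying the masks of the nearby cubes of every level, since together they occupy only $O(1)$ words.

\begin{lemma}\label{lem:sweep}
Let $C$ be a cube of level $h$ whose executed events are exactly those up to a given position in z-order, and whose pending events are posted through level $h$.
Suppose that every event outside $C$ that is below a site of $C$ has been executed, and that no other squirrel is executing events above a site of $C$.
Then a squirrel can \emph{sweep} $C$, executing its remaining events in z-order, in time
\[
O\Big(|C|+\sum\omega(D)\Big),
\]
where the sum is over the cubes $D\subseteq C$ in which it executes an event.
The sweep can be interrupted with delay $O(|C|)$.
When it stops, all pending events that lie in $C$ or received messages from the sweep are posted through level $h$.
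\end{lemma}
\textit{Proof:\,}
Let $v$ be the current event, regarded as pending until its messages have been recorded.
Let $P$ be the set of pending events that lie in $C$ or have received messages from the sweep.
The \textit{window} of $v$ consists of the $5\times5\times5$ cubes centered on the cube containing $v$, at each level $1,\ldots,h$.
Below level $h$, the parent of a window cube is in the window.
A window cube of side $r$ lies within $3r$ of $v$, and any other cube of side $r$ is farther than $2r$ from $v$.
A cube is \textit{spent} if it lies in $C$ and entirely precedes the current event.

The squirrel carries a mask for each window cube.
For every $e\in P$ it maintains the following.
\begin{itemize}
\item In a cube contained in $C$, the bit leading to $e$ is set in the carried mask if the cube is in the window, and at its home otherwise.
\item In a cube outside $C$, of level at most $h$, that bit is set in at least one of the two places.
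\end{itemize}
Masks of cubes outside $C$ are never loaded, so their carried bits come only from this sweep.
It follows that a carried bit leading to an unspent cube always leads to a member of $P$, and that an unspent cube with a nonzero carried mask contains a member of $P$.

When $v$ sends a message, the squirrel sets the carried bits leading to the recipient, working upward and stopping at the first bit already set.
This preserves the invariant, since that bit leads to a member of $P$.
While the current event stays in one level $i$ cube, the level $i$ window is fixed and only $O(1)$ of its bits can become set.
So this work is $O(1)$ per cube visited.

The next event $v'$ of $C$ is now pending.
To find it, go up from $v$ to the first level $m$ with a bit set for a later child, and then go down, always taking the first such child.
A home of level $i$ must be read only if the level $i$ cube of $v'$ is outside the window, in which case $2^i<|v-v'|$.
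Thus the search takes $O(m+|v-v'|)$ time.

Next make $v'$ current and move the window, which changes only below level $m$.
First, working upward, store each departing cube that is unspent and has a nonzero carried mask.
Then, working downward, load each arriving cube that lies in $C$, is unspent, and has its bit set in the carried mask of its parent.
Other arriving cubes get the zero mask.
This too preserves the invariant.

Let $r$ be the maximum of $|v-v'|$ and the sides of the cubes stored or loaded.
There are $O(1)$ homes to visit per level, so the entire move takes $O(m+r)$ time.
The term $m$ is charged to the $m$ cubes that contain $v$ but not $v'$, and so is $r$ if $r<32$.
Otherwise there are three cases.
\begin{enumerate}
\item $r=|v-v'|$.
Then $v$ sent no message to $v'$, so they were pending together.
The largest cube of side at most $r$ containing $v$ is forked, and it does not contain $v'$.
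\item A cube of side $r$ was stored.
It contains a pending event $e$ with $2r<|e-v'|\le4r$.
Hence the cube of side $r$ containing $v'$ is forked.
\item A cube of side $r$ was loaded.
It contains a pending event $e$ with $2r<|e-v|\le4r$.
Since $v$ sent no message to $e$, they were pending together, and the cube of side $r$ containing $v$ is forked.
\end{enumerate}
In the last two cases the window changed at side $r$, so $v$ and $v'$ are in different cubes of that side.
Thus in every case a forked cube of side $\Theta(r)$ is entered or left, and we charge $r$ to it.
Each cube is entered once and left once.

At the start, the first event is found by the same search using only homes, and the window cubes in $C$ are loaded.
At the end, all nonzero carried masks are stored.
These operations, and any single move, take $O(|C|)$ time.
$\Box$

\begin{theorem}\label{thm:one}
A single squirrel can simulate $A$ in $O(E)$ time.
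\end{theorem}
\textit{Proof:\,}
Each layer of $n$ consecutive steps has $O(1)$ cubes of level $L$ that contain sites located on the mesh.
Sweep these cubes in lexicographic order of $(c,a,b)$, stopping after a layer with no events.
The hypotheses of Lemma~\ref{lem:sweep} hold by induction.
By Lemma~\ref{lem:fork} the time is $O(n+T+E)=O(E)$.
$\Box$

\section{Many Squirrels}\label{sec:many}

\begin{theorem}\label{thm:main}
For $1\le s\le n^2$, $A$ can be simulated deterministically with peak power $s$ in
\[
O\big(E/s+(T+n)\log^5 n\big)
\]
time, using $O(1)$ words per processor.
\end{theorem}

The proof occupies this section.
Cubes are unsuitable as parallel tasks, because the children of a cube form a dependency chain of length 4 although they are half its size.
We therefore use a second decomposition, in which the chains have length 2.
Power is divided recursively among its pieces, and a squirrel that is alone in a piece goes back to using cubes.

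\subsection{Blocks}

In the skewed coordinates information crosses any boundary in only one direction, so we may pretend that it is delayed there, as in retiming~\cite{LS}.
For real points define
\[
g(a)=\sum_{i=0}^{L-1}2^i\lfloor a/2^i\rfloor,
\qquad
u(a,b,c)=Lc+g(a)+g(b).
\]
The function $u$ is nondecreasing in each coordinate.
A \textit{block} $B$ of level $j$, $0\le j\le L$, is the set of real points for which $(a,b,u)$ lies in a given half-open dyadic cube of side $|B|=2^j$.
Its \textit{base} is its projection on the $(a,b)$ plane, and bases of cubes are defined likewise.
On a dyadic interval of length $2^j$, $g$ varies by at most $j2^j$.
Hence $B$ has diameter $O(|B|)$.

The four children of a block with smaller $u$ form its \textit{first stage}, and the others its \textit{second stage}.
If $v$ is below $w$ and they are in different children, then $v$ is in the first stage and $w$ is in the second.
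This is clear if the children have the same base.
Otherwise the term $i=j-1$ of $g$ gives $u(w)\ge u(v)+2^{j-1}$.

The \textit{top blocks}, those of level $L$, are processed one at a time in lexicographic order of $(u,a,b)$.
A point located on the mesh has $u=5Lc+O(Ln)$, so only $O(1)$ top blocks need be considered for each range of $u$.
After each range we inspect the homes of level $L$, and stop if all lit cubes of that level lie within the completed ranges.
The number of top blocks processed is therefore
\begin{equation}\label{eq:top}
N_{\rm top}=O\big(L(T+n)/n\big).
\end{equation}

The current top block is \textit{live}.
A live block may be \textit{opened}, and then it stays open.
Its first stage children are live until all four are finished, then the same is done with the second stage, and then the block is finished.
Consequently, if $B$ is live, every event outside $B$ that is below a point of $B$ has been executed.
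Also, if two live blocks are not nested then no point of one is below a point of the other.

\begin{lemma}\label{lem:pack}
In a family of live blocks of level at least $i$, no two nested, only $O(1)$ have a point located within $O(2^i)$ of a given processor.
\end{lemma}
\textit{Proof:\,}
Choose one such point from each block.
They are pairwise 0-spacelike, so by~(\ref{eq:space}) they are within $O(2^i)$ of each other.
Points with the same $(a,b)$ are comparable, so the bases of the blocks are disjoint, and each has side at least $2^i$.
$\Box$
\medskip

A live block of level $j$ keeps a record of $O(1)$ words at a level $j$ post within $O(2^j)$ of its location.
By the lemma a post holds $O(1)$ records.
Each squirrel will be responsible for a live block, with no two of these blocks nested.
It will use a lane of level $i$ only if its block has level at least $i-1$, and only within $O(2^i)$ of the location of a point of the block.
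So the lemma also shows that a processor holds $O(1)$ squirrels, and congestion costs only a constant factor.

\subsection{Working Alone}

An unopened live block has a \textit{pointer} into the z-order, and its executed events are exactly those up to the pointer.
In a top block the pointer starts before all sites.
When a block is opened its pointer is frozen, and its children start from that value.

Let $B$ be unopened, with level $j$ and $u$-range $[u_0,u_1)$.
Consider a cube $D$ whose base lies in that of $B$, and let $u^-,u^+$ be the values of $u$ at its least and greatest sites.
Call $D$ \textit{inside} if $u_0\le u^-\le u^+<u_1$, and \textit{cut} if $u^-<u_k\le u^+$ for $k=0$ or $k=1$.
Otherwise $D$ misses $B$.
Note that $u^+-u^-<3L|D|$, and that the ranges of the cubes with the same base as $D$ are translates by multiples of $L|D|$.
Hence at most 6 cubes with a given base are cut, and a cut cube $D$ is within $O(|D|)$ of $B$.

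A \textit{visit} to a live block $B$ is made by one squirrel, as follows.

If $B$ is unopened, the squirrel makes a depth-first search in z-order, starting from the $O(1)$ inside or cut cubes of level $j$ and advancing the pointer as it goes.
It skips cubes that are unlit, are neither inside nor cut, or have been passed by the pointer.
It sweeps an inside cube, using Lemma~\ref{lem:sweep}.
In a cut cube it searches the children, and on leaving it refreshes the $5\times5\times5$ cubes centered there.
When the search ends, $B$ is finished.

If $B$ is open, the squirrel recursively visits the unfinished children one at a time, advancing the stage when it can.

A visit can be interrupted, in which case it leaves all of its current cubes and blocks in turn.
Whenever work on a block $B$ of level $j$ stops, here or in Section~\ref{sec:divide}, we refresh $O(1)$ level $j$ cubes that cover all sites within distance 3 of $B$.
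By induction, when work on a cube or block stops, the pending events that received messages from this work are posted through its level.

To see that the search is correct, consider a pending event of $B$ when a visit begins.
Unless it belongs to step 0, it received a message during earlier work on a block containing $B$, or on a finished block of level at least $j$.
So it is posted through level $j$.
Likewise, when the search reaches a cube $D$, any message sent earlier in this visit came from a completed cube at least as large as $D$.
The first unexecuted event of $D\cap B$, if there is one, is pending, and hence $D$ is lit.
Thus no event is skipped, and the hypotheses of Lemma~\ref{lem:sweep} hold for each sweep.

\begin{lemma}\label{lem:solo}
There is a constant $c_1$ such that, however blocks are opened and visits are interrupted, the total time of all visits is at most
\[
c_1\Big(E+L\sum_{B\ {\rm ever\ live}}|B|+L\sum_{\rm outermost\ visits}|B|\Big).
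\]
A visit to $B$ can be interrupted with delay $O(L|B|)$.
\end{lemma}
\textit{Proof:\,}
Allow $O(L|B|)$ for each visit to a block $B$, including the recursive ones.
Each visit either finishes its block or is on the stack when an outermost visit is interrupted, and the sizes on a stack form a geometric series.
So these allowances fit within the bound.
They cover entering and leaving blocks, computing $g$, and interruptions.
They also cover a cost of $O(|D|)$ for the $O(1)$ cubes $D$ per level that contain or immediately follow the pointer when a visit begins.

Apart from this, a cube contributes $\omega$ only to the sweep that executes its first event, for a total of $O(E)$ by Lemma~\ref{lem:fork}.
It remains to pay $O(|D|)$ once for each pair $(B,D)$ such that $D$ is a cut cube entered in the search of $B$.
This includes the cost of starting sweeps in the children of $D$.
Let $\mathcal S_B$ be the set of these cubes, and $S_B$ the sum of their sides.
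Each of them is lit, and so contains an event.

Let $q=2^{15}$.
There are at most $6(|B|/r)^2$ cut cubes of side $r$, so those with $r>|B|/(3Lq)$ contribute $O(L|B|)$ to $S_B$.
Group each remaining cube, of side $r$, under its ancestor $D$ of side $qr$.
This ancestor belongs to $\mathcal S_B$ and is \textit{small}, meaning that $3L|D|\le|B|$.

Events in two cubes of side $r$ that are cut by the same $u_k$ are $r$-spacelike.
Otherwise the least site of one cube would be above the greatest site of the other, which is impossible since $u$ is monotone.
If two such events in the group of $D$ are at least $16r$ apart, then $D$ is forked.
So if $D$ is not forked, its group has at most $2\cdot17^3<q/2$ cubes, with total side less than $|D|/2$.
If $D$ is forked, its group has total side at most $q^2|D|$.
Therefore
\[
S_B\le O(L|B|)+S_B/2+q^2F_B,
\]
where $F_B$ is the total side of the small forked cubes in $\mathcal S_B$.

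Let $J_B$ be the interval of the z-order traversed by the pointer of $B$.
All but at most two cubes per level of $\mathcal S_B$ lie in $J_B$, and the exceptions have total side $O(|B|)$.
Now fix $D$, and consider the blocks $B$ for which $D$ is small, belongs to $\mathcal S_B$, and lies in $J_B$.
Nested blocks have disjoint intervals $J_B$, so these blocks are disjoint.
Their bases all contain the base of $D$, so their $u$-ranges are disjoint.
Each range is longer than the $u$-range of $D$ and has an endpoint in it, so there are at most two such blocks.
By Lemma~\ref{lem:fork}, $\sum_B F_B=O(E+\sum_B|B|)$, and hence $\sum_B S_B=O(E+L\sum_B|B|)$.
$\Box$

\subsection{Dividing the Power}\label{sec:divide}

A block divides its power among its children by multiplicative weights~\cite{Vovk}, penalizing a child that leaves power unused.
Rules of this kind have been nested along a tree before, for metrical task systems~\cite{BBBT}.
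Here it is essential not to lose a constant factor at each level.

There are $sL$ \textit{tickets}, and every $L$th one is \textit{marked}.
A marked ticket entitles its holder to one squirrel.
Let $\Lambda=12c_1L^2$.
A \textit{call} takes a live block $B$ and an interval $I$ of tickets, and returns a \textit{yield} $y\in[\frac12,1]$.
It uses the first of the following rules that applies.
\begin{enumerate}
\item If $I$ has no marked ticket, nothing is done and $y=1$.
\item If $B$ is finished, then $y=\frac12$.
If $B$ has level 0 it has at most one site, so finish it and let $y=\frac12$.
\item If $I$ has exactly one marked ticket, visit $B$, interrupting after $\Lambda|B|$ steps.
Let $y=\frac12$ if the visit finishes $B$, and $y=1$ otherwise.
\item Otherwise open $B$, if it is not yet open, and perform two \textit{rounds}.
If their yields are $y'$ and $y''$, then $y=\sqrt{y'y''}$.
\end{enumerate}

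A round on a finished block does nothing and yields $\frac12$.
Otherwise the four children of the current stage have weights $w_k$, equal to 1 when the stage begins.
Let $p_k=w_k/\sum_l w_l$.
Split $I$ into intervals $I_k$ of $\lfloor p_k|I|\rfloor$ tickets, giving the at most 3 left over to a child of largest weight.
Since $|I|>L$,
\begin{equation}\label{eq:round}
|I_k|/|I|\le(1+12/L)\,p_k .
\end{equation}
Call the four children in parallel, obtaining yields $y_k$.
The round yields $\sum_k y_k|I_k|/|I|$.
Each $w_k$ is multiplied by $y_k$, and the stage is advanced if all four children are finished.

A waiting call needs no squirrel, because the children report to its record and the last one to report continues it.
Thus the squirrels that are awake hold disjoint intervals, each with a marked ticket, and the peak power is at most $s$.
Apart from its recursive calls, rule 4 takes $O(|B|+L)$ time, so by induction a call takes $O(\Lambda|B|)$ time.
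The simulation calls each top block, with all of the tickets, until it is finished.

\begin{lemma}\label{lem:yield}
For a block of level $j$, the sum of $\log_2(1/y)$ over the calls that begin while it is unfinished is at most $H_j$, where $H_j=O(L)$ for all $j\le L$.
\end{lemma}
\textit{Proof:\,}
Take $H_0=1$, and consider the rounds performed during one stage of a level $j$ block.
Some child is unfinished when the last of them begins, so its final weight is at least $2^{-H_{j-1}}$.
The total weight starts at 4, and a round multiplies it by $\bar y=\sum_kp_ky_k$.
Hence the sum of $\log_2(1/\bar y)$ over these rounds is at most $H_{j-1}+2$.

By~(\ref{eq:round}), the yield $y$ of a round satisfies $1-y\le(1+12/L)(1-\bar y)$.
Since $y\ge\frac12$,
\[
\ln(1/y)\le\ln(1/\bar y)+\frac{24}{L}(1-\bar y)\le\Big(1+\frac{24}{L}\Big)\ln(1/\bar y).
\]
There are two stages, but the square root in rule 4 halves their contribution.
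The only other contribution comes from a call that finishes the block, and is at most 1.
So we can take $H_j=(1+24/L)(H_{j-1}+2)+1$, which is $O(L)$.
$\Box$
\medskip

\noindent\textit{Proof of Theorem~\ref{thm:main}:\,}
A call is \textit{busy} if it uses rule 3 and yields 1, and \textit{idle} if it uses rule 2 or 3 and yields $\frac12$.
A round on a finished block $B$ counts as an idle call on a block of size $|B|/2$.
The \textit{waste} of an idle call is $|I|\,|B|$.

The total waste within a call of yield $y$ is at most $2(1-y)|I|\,|B|$.
This is immediate for rules 1--3.
For rule 4, induction bounds the waste by
\[
2\Big(1-\frac{y'+y''}{2}\Big)|I|\,|B|\le 2\big(1-\sqrt{y'y''}\,\big)|I|\,|B| .
\]
Since $1-y\le\log_2(1/y)$, Lemma~\ref{lem:yield} and~(\ref{eq:top}) bound the waste of the whole simulation by
\[
Z\le 2sLn\,H_L\,N_{\rm top}=O\big(s(T+n)L^3\big).
\]

Suppose there are $R$ calls on top blocks.
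Let $V=Rsn$, and let $U$ be the sum of $|B|$ over the busy calls.
Within one top call, the busy and idle calls holding a given marked ticket have sizes that add up to $n$.
A busy call holds only one marked ticket, so $V\le U+Z$.

Similarly, the calls using rule 3 have total size at most $V$, and so do the calls of any one level using rule 4.
The opened blocks thus have total size at most $LV$, and the blocks that are ever live have total size at most $V+4LV$.
Each busy call spends at least $\Lambda|B|$ steps in a visit, so Lemma~\ref{lem:solo} gives
\[
\Lambda U\le c_1E+6c_1L^2V=c_1E+\Lambda V/2 .
\]
It follows that $\Lambda V\le 2c_1E+2\Lambda Z$, and the running time is
\[
O(R\Lambda n)=O(\Lambda V/s)=O\big(E/s+(T+n)L^5\big).
\]

Finally, weights and yields can be kept in fixed point with $O(\log n)$ bits, using $O(L)$ time per call.
Rounding yields down preserves the bound on waste.
The weight used in the proof of Lemma~\ref{lem:yield} is at least $2^{-H_L}=n^{-O(1)}$.
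The argument above applies to any initial part of the run, and bounds the number of calls by a polynomial.
So with sufficiently long words the accumulated errors add at most 1 to the recurrence for $H_j$.
$\Box$

\section{Image Problems}\label{sec:image}

Many image operations are defined by a \textit{local rule}, in which all pixels repeatedly and simultaneously replace their states by a fixed function of the states in their $3\times3$ neighborhoods.
Often only a few pixels change in each step, at places that depend on the image.

\begin{corollary}\label{cor:local}
Suppose a local rule, with states of $O(1)$ words and a function computable in constant time, reaches a fixed point after $T=n^{O(1)}$ steps and $F$ changes of state.
One squirrel can compute this fixed point in $O(n^2+F)$ time, and it can be computed with peak power $s\le n^2$ in $O((n^2+F)/s+(T+n)\log^5n)$ time.
\end{corollary}
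\textit{Proof:\,}
Each processor keeps copies of its neighbors' states.
After an initial exchange, it sends messages to them and to itself only when its state changes.
The energy is $O(n^2+F)$, and Theorems~\ref{thm:one} and~\ref{thm:main} apply.
$\Box$
\medskip

For example, $F\le n^2$ for a thinning rule that only deletes pixels, and for a growth rule that only adds them.
The corollary produces exactly the synchronous result, even when updating pixels in another order would produce a different one.

\begin{corollary}
In an $n\times n$ maze, one squirrel can find all distances from the start, and mark a shortest path to the goal if there is one, in $\Theta(n^2)$ time.
With peak power $s\le n^2$ this can be done in $O(n^2/s+(n+\ell)\log^5n)$ time, where $\ell$ is the largest finite distance from the start.
\end{corollary}
\textit{Proof:\,}
Apply Corollary~\ref{cor:local} to Lee's wavefront rule~\cite{Lee}, in which each pixel changes once, when it learns its distance.
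Then one squirrel follows decreasing distances back from the goal.
$\Box$

\section{A Lower Bound}\label{sec:lower}

The simulations above learn about $A$ only by executing its events.
To formalize this, give each processor $p$ a function $f_p$, from $O(1)$ words to $O(1)$ words, that only $p$ can evaluate, at most once per active step.
A \textit{black-box simulation} of $A$ with peak power $s$ is an algorithm that, for every choice of the functions, makes all of the evaluations that $A$ makes and never has more than $s$ processors active.
It may make other evaluations as well, use unlimited memory, and wake processors by timers.
We use only the fact that information travels at unit speed.

\begin{theorem}\label{thm:lower}
There are an algorithm $A$ and a constant $\gamma>0$ with the following property.
For every $K\ge1$ and all sufficiently large $n$, each deterministic black-box simulation of $A$ with peak power $s=\lfloor n^{3/2}\rfloor$ takes time at least
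\[
\gamma\,\max\Big(e^{K/40}\,E/s,\;\;(T+n)\sqrt{\log n}\,/K\Big)
\]
for some choice of the functions.
In particular, no such simulation takes $O(E/s)+o((T+n)\sqrt{\log n})$ time.
\end{theorem}
\textit{Proof:\,}
The idea is to hide a critical path among decoys that leave it at many scales.
When a decoy runs out of work, the power reserved for it cannot be used elsewhere until the news arrives.
The decoys leave at right angles, so $\lambda$ scales lengthen the path by a factor of only $\sqrt\lambda$.
This geometry comes from the Euclidean distortion of Laakso and diamond graphs~\cite{Laakso,NR}.

\medskip
\textit{The algorithm.}
Let $\lambda=\lfloor L/40\rfloor$, $N=4^\lambda\le n^{1/20}$ and $k=n/(4N)$.
Divide the mesh into $k\times k$ \textit{tiles}, identified with the unit squares of $[-2N,2N)^2$.
Each tile has a \textit{key} of $10L$ bits, initially 0.
A value of $f_p$ consists of a flag, \textit{go} or \textit{stop}, and a word of $10L$ bits.

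There are $N$ phases.
In phase $t$, each processor $p$ of a tile with key $\kappa$ evaluates $f_p(t,\kappa,1)$, $f_p(t,\kappa,2),\ldots$ until it gets a stop flag or has made $k$ evaluations.
The new key of a tile is the exclusive-or of all words obtained during the phase in the tiles at most $\lceil\sqrt\lambda\,\rceil$ away.
This is computed by a reduction in each tile, shifts along the rows and then the columns of tiles, and a broadcast in each tile, while one processor per tile stays awake to keep time.
A phase takes $O(k\sqrt\lambda)$ steps.
So if $G$ is the number of go flags, then
\begin{equation}\label{eq:cost}
T=O(n\sqrt\lambda\,),\qquad E=O(Nn^2+G).
\end{equation}

\textit{The paths.}
A \textit{detour} is an interval $I=[m4^j,(m+1)4^j)\subseteq[0,N)$, where $j$ is even, $\lambda/2\le j<\lambda$, and $m\equiv1$ or $2\pmod4$.
Let $h_I(t)$ be the distance from $t$ to the complement of $I$.
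An assignment $\sigma$ of signs to the detours defines a path in the plane,
\[
P_\sigma(t)=\sum_I\sigma_I\,h_I(t)\,e_I .
\]
Here $e_I$ is a Euclidean unit vector, chosen by a fixed rule, perpendicular to the velocity on $I$ of the sum over the longer detours.
That velocity is constant on $I$.
Each level adds at most 1 to the squared speed, so every path has speed at most $\sqrt\lambda$.
It also stays within $N$ of the origin.

If $t$ is in the middle half of $I$ and $\sigma_I\ne\sigma'_I$, then
\begin{equation}\label{eq:sep}
|P_\sigma(t)-P_{\sigma'}(t)|\ge|I|/7 .
\end{equation}
To prove this, let $I'$ be the longest detour containing $t$ on which the signs differ.
The longer terms cancel, and the terms for $I'$ differ by a vector of length $2h_{I'}(t)$.
By the condition on $m$, every shorter detour containing $t$ has length at most $h_{I'}(t)$.
Lengths fall by factors of at least 16, so in either path the shorter terms have total length at most $\frac8{15}h_{I'}(t)$.
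The Euclidean distance is therefore at least $\frac{14}{15}h_{I'}(t)\ge\frac7{30}|I|$, which gives~(\ref{eq:sep}).

\medskip
\textit{The adversary.}
Let $\delta$ be the power of 2 with $K/\lambda\le\delta<2K/\lambda$.
Divide the time of the simulation into \textit{slots} of $\theta=k/(32\delta)$ steps, numbered from 0.
Independently give each detour $I$ a random sign $\sigma^*_I$ and a \textit{deadline} $\rho_I$ that is uniform among the integers in its middle half.
A tile is \textit{hot} in slot $t<N$ if it contains $P_\sigma(t)$ for some $\sigma$ that agrees with $\sigma^*$ on all detours with $\rho_I\le t$.

The words in the values of the functions are independent and uniformly random.
The flag of $f_p(t,\kappa,i)$ is go if the simulation first evaluates it during slot $t$ and the tile of $p$ is hot in that slot.
All other flags are stop.
Since the simulation is deterministic, each outcome defines a fixed choice of functions on which it behaves exactly as it does against this adversary.

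\medskip
\textit{The simulation is slow.}
Let $Q_t$ be the tile containing $P_{\sigma^*}(t)$, which is hot in slot $t$.
Let $\kappa_t$ be its key in phase $t$ of $A$.
Condition on the signs and deadlines, the history of the simulation through slot $t$, and all words for phases before $t$.
These determine which evaluations $A$ makes in phase $t$.

Suppose the simulation did not use the key $\kappa_t$ before slot $t$.
Then all of its evaluations $f_p(t,\kappa_t,i)$ with $p\in Q_t$ have so far returned go.
There are at most $s\theta<k^3$ of them, so for some $p\in Q_t$ there is a least $i\le k$ that has not been evaluated.
Algorithm $A$ makes this evaluation, and its word enters $\kappa_{t+1}$ because of the bound on the speed.
Thus $\kappa_{t+1}$ is uniformly random, and with probability at least $1-n^{-7}$ it is not among the at most $n^3$ keys used so far.
By induction, with probability $1-o(1)$ the simulation does not use $\kappa_{N-1}$ before slot $N-1$, and so takes time at least $N\theta/2$.

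\medskip
\textit{The energy is small.}
Fix a slot $t$ and the deadlines.
Call $I$ \textit{recent} if $t$ is in its third quarter and $t-\delta|I|<\rho_I\le t$.
Let $\nu$ be the number of recent detours.
Compare the true run with an \textit{alternate} run, in which the deadlines of the recent detours are replaced by $\infty$.
Through slot $t$ the alternate run does not depend on the signs of the recent detours.
It too arises from a choice of functions, so it makes at most $s\theta$ evaluations in slot $t$.

Suppose a tile is hot in slot $t'\le t$ in only one of the two runs.
Then it contains a point $P_\sigma(t')$ such that $\sigma_I\neq\sigma^*_I$ and $\rho_I\le t'$ for some recent $I$.
A tile that is hot in slot $t$ of the true run contains a point $P_{\sigma'}(t)$ with $\sigma'_I=\sigma^*_I$.
By~(\ref{eq:sep}) at $t'$ and the bound on the speed, for large $n$ the processors of these two tiles are at distance at least
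\[
k\big(|I|/7-\delta|I|\sqrt\lambda-2\big)\ge k|I|/8 .
\]
But slots $t'$ through $t$ last at most $\delta|I|\theta=k|I|/32$ steps.
The adversary's answer to a processor depends only on the fixed words, that processor's history, and whether its tile is hot.
So the processors in the truly hot tiles of slot $t$ behave identically in the two runs during that slot.

By~(\ref{eq:sep}), once everything else is fixed, a given tile is truly hot in slot $t$ for at most one of the $2^\nu$ choices of the recent signs.
Hence the expected number of go flags issued in slot $t$ is at most $s\theta2^{-\nu}$.

Now let $t$ be uniform in $\{0,\ldots,N-1\}$.
There is a recent detour of length $4^j$ exactly when digit $j$ of $t$ in base 4 is 1 or 2, digit $j-1$ is 2, and the deadline falls in a set of probability $2\delta$.
This has probability $\delta/4$, independently for each of the at least $\lambda/5$ values of $j$.
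Therefore the expected value of $G$ is at most
\[
sN\theta\,(1-\delta/8)^{\lambda/5}\le sN\theta\,e^{-K/40}.
\]

By Markov's inequality, there is an outcome in which the time is at least $N\theta/2$ and $G\le2sN\theta e^{-K/40}$.
Here $N\theta\ge n\lambda/(256K)$ and $Nn^2=o(sN\theta)$.
So for large $n$, (\ref{eq:cost}) gives $E/s=O(e^{-K/40}N\theta)$ and $(T+n)\sqrt{\log n}=O(KN\theta)$, with absolute constants.
This proves the bound, and the last statement of the theorem follows by taking $K$ to be a large constant.
$\Box$

\section{Final Remarks}\label{sec:final}

For the algorithms considered here, one can design for low total energy and impose the power limit afterwards.
Whenever $s\le E/((T+n)\log^5n)$, Theorem~\ref{thm:main} gives time $\Theta(E/s)$ and keeps the total energy $O(E)$.
The best factor on $T+n$ for a deterministic black-box simulation with this linear speedup lies between $\sqrt{\log n}$ and $\log^5 n$, and we do not know its exact order.
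The lower bound does not cover randomized simulations, nor does it prevent a particular problem from being solved faster by a different algorithm.

Two features of the model deserve further study.
Theorem~\ref{thm:main} limits the number of active processors but lets squirrels wake and sleep.
A fixed population of squirrels would have to travel with the tickets, and would need room to do so.
Also, the upper bounds assume that the simulated algorithm has no timers.
Its activity can branch and die out, but every event has a chain of ancestors, and Lemma~\ref{lem:fork} depends on this.
Stout~\cite{Stout} raised the question of whether activity that jumps from place to place can be faster than squirrels.
Theorem~\ref{thm:one} shows that branching alone saves at most a constant factor of energy, and we leave open whether jumping saves more.

\end{document}
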